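\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sav}{sav}
\DeclareMathOperator{\dist}{dist}

\title{Time Discretization for Vehicle Platooning on Listed Routes:\\
Polynomial Grids with Waiting and Tight Bounds without Stops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
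Vehicles save fuel in a platoon only if they enter a road at the same moment.
We ask how many time points a planning model needs in order to retain a $1-\eps$ fraction of the attainable saving, when routes come from an explicit list and all travel times and time windows are respected exactly.
If vehicles may wait at every node, then for each fixed $\eps>0$ we construct a sufficient grid of polynomial size in deterministic polynomial time.
The network is arbitrary, the times are given in binary, and one grid serves all fuel costs and all fleets drawn from the list.
If vehicles may not stop, such a grid needs $n^{\Theta(\eps^{-1}\log n)}$ points in the worst case, where $n$ is the total number of edges on the listed routes and $\eps\le1/8$ is fixed.
For unrestricted routes with fuel cost proportional to travel time, a grid that gives near-optimal fuel cost for all fleets can have quasi-polynomial size with waiting, but may need exponential size without stops.
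\end{abstract}

\section{Introduction}
Trucks that drive closely behind one another meet less air resistance and use less fuel.
In the coordinated vehicle platooning problem (CVPP), a planner chooses routes and schedules that exploit this effect while meeting every deadline.
The problem is NP-hard \citep{Larsson2015}, and a basic choice in modeling it is how to represent time.

\citet{LuoLarson} keep time continuous and alternate between a routing problem and a scheduling problem.
In their experiments routing is easy, whereas the big-M scheduling model often retains a large optimality gap after an hour.
\citet{Abdolmaleki2021} instead use a time-expanded network.
Luo and Larson conclude by proposing to bring time discretization into their scheduling problem, and they expect this to help under a regularity condition on the routes.

The subsequent work of \citet{Luo2022} is the closest to ours.
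It shows that when the routes form a polytree, fewer than two time buckets per vehicle give an exact model.
For networks with cycles, it relates discretization to a group generated by the time data and proposes a heuristic.
This leaves open how large a discretization must be to guarantee a near-optimal schedule on a general network.

The same issue is central to service network design, where shipments may wait at terminals.
\citet{Boland2019} measure the loss caused by uniform grids, which they call the price of discretizing time.
Dynamic discretization discovery \citep{Boland2017} avoids this loss by solving a sequence of integer programs on grids that are refined as needed.
Later work makes these grids smaller \citep{VanDyk2023,Helber2026}.
Grids of provably polynomial size are known for flows over time when the horizon may be stretched \citep{Fleischer2007}.
They are also known for a single vehicle with exact windows when a constant fraction of its visits may be skipped; see \citet[Appendix~B]{GST2026} and the work of Zhao and Xiao credited there.
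We know of no earlier polynomial grid that synchronizes many vehicles on an arbitrary network with arbitrarily small loss and exact deadlines.

Our proofs use several established tools.
These are randomly shifted dissections \citep{Arora1998}, multiplicative weights \citep{Freund1999}, rounding with shared randomness \citep{Kleinberg2002}, and graph decomposition by growing balls \citep{Awerbuch1985,Linial1993}.
The entropy estimate in Lemma~\ref{lem:stable} follows the idea of \citet{Solomonoff1978} that a mixture predicts almost as well as each of its components.
The noisy thresholds in the proof of Theorem~\ref{thm:free}(a) resemble the sparse vector technique \citep{Dwork2014}.

\subsection{Description of the Time-Discretization Problem}
We are given a list of possible trips, each with a route and a time window.
We seek a small set of times such that, whichever trips are driven, some near-optimal schedule enters every edge at one of those times.
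The set must be chosen before the fleet is known, as it is when the model built on it also selects the routes.

The difficulty is that timing constraints propagate.
A vehicle with a wide window can be pinned to a single instant by a long chain of meetings between two vehicles with narrow windows.
That instant is a sum of many travel times, and there are exponentially many such sums.
Nor is it clear how to cut all long chains, since there are acyclic graphs in which long paths survive the deletion of any small constant fraction of the nodes \citep{Erdos1975}.

\subsection{Contributions and Organization of the Paper}
Our main result, Theorem~\ref{thm:main}, constructs a polynomial grid for listed routes when waiting is allowed.
It needs no condition on the network, the lengths of the routes, or the widths of the windows.
Theorem~\ref{thm:nostop} determines, up to a constant factor in the exponent, the grid size under the no-stop rule of \citet{LuoLarson}.
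The two results together show that forbidding stops has a superpolynomial effect on the size of the model.
Table~\ref{tab:results} lists the bounds.

\begin{table}[h]
\centering\small
\caption{Worst-case size of a grid that serves all fleets, for small fixed $\eps$. Here $n$ measures the instance and $L$ is the bit length of the horizon. The first row retains $1-\eps$ of the saving, and the second attains $1+\eps$ times the optimal fuel cost.}\label{tab:results}
\begin{tabular}{lll}
\toprule
Routes & Waiting allowed & No stops\\
\midrule
Listed & between $n^{\Omega(1/\eps)}$ and $n^{O(\eps^{-2}\log^2(1/\eps))}L^3$ & $n^{\Theta(\eps^{-1}\log n)}$\\
Unrestricted, cost proportional to time & at most $n^{O(\eps^{-1}\log(n/\eps))}L$ & at least $2^{\Omega(n)}$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:main} defines the problem and presents the polynomial grid.
Section~\ref{sec:nostop} treats scheduling without stops, and Section~\ref{sec:free} treats unrestricted routes.
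The proofs of the theorems are given in the supplement.

\section{Problem Formulation and Solution Methodology}\label{sec:main}

\subsection{A Formal Problem Description}
The network is a directed graph in which parallel edges are allowed.
Edge $e$ has a positive integer travel time $T_e$ and a fuel cost $C_e\ge0$.
A \emph{trip} $v$ consists of a simple path $\cR_v$ and a window $[T_v^O,T_v^D]\subseteq[0,U]$ with integer ends that is long enough for the path.
Rational data can be scaled to this form.
We are given a list $\cL$ of trips, possibly with repetitions.
A \emph{fleet} is any sublist, with one vehicle per trip.
Table~\ref{tab:notation} gives further notation.

\begin{table}[h]
\small
\caption{Parameters and variables.}\label{tab:notation}
\begin{tabularx}{\textwidth}{lX}
\toprule
Parameter & Definition\\
\midrule
$n$ & total number of edges on the listed routes, $\sum_{v\in\cL}|\cR_v|$; we assume $n\ge2$\\
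$L$ & $\lfloor\log_2U\rfloor+1$\\
$a_{v,e}$ & $T_v^O$ plus the travel time of the edges preceding $e$ on $\cR_v$\\
$A$ & the set of all $a_{v,e}$, so that $|A|\le n$\\
$S_v$ & slack of trip $v$, equal to $T_v^D-T_v^O-\sum_{e\in\cR_v}T_e$\\
$\sigma^l,\sigma^f$ & saving rates of lead and following vehicles, with $0\le\sigma^l\le\sigma^f\le1/2$ and $\sigma^f>0$\\
$\lambda$ & largest platoon size, $2\le\lambda\le\infty$\\
\midrule
Variable & Definition\\
\midrule
$t_{v,e}$ & real time at which $v$ enters $e\in\cR_v$\\
$y_{v,e}$ & delay of $v$ at $e$, equal to $t_{v,e}-a_{v,e}$\\
\bottomrule
\end{tabularx}
\end{table}

A \emph{schedule with waiting} satisfies, for each vehicle $v$ with $\cR_v=(e_1,\dots,e_k)$,
\begin{equation}\label{eq:wait}
0\le y_{v,e_1}\le y_{v,e_2}\le\dots\le y_{v,e_k}\le S_v .
\end{equation}
In a \emph{no-stop schedule} these $k$ delays must also be equal.

Vehicles that enter $e$ at the same time may be grouped into platoons of size at most $\lambda$.
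A platoon of size $k$ saves $g(k)C_e$, where $g(0)=g(1)=0$ and $g(k)=\sigma^l+(k-1)\sigma^f$ for $k\ge2$.
Let $\sav(t)$ be the total saving of the best grouping.
The fuel cost is $z(t)=\sum_v\sum_{e\in\cR_v}C_e-\sav(t)$, and $\sigma^f\le1/2$ gives $\sav(t)\le z(t)$.
Maximizing $\sav(t)$ over no-stop schedules is the scheduling problem of \citet{LuoLarson}.

\begin{definition}
A schedule is \emph{on} a set $\Gamma\subset\mathbb R$ if all of its entering times lie in $\Gamma$.
Under either scheduling rule, $\Gamma$ is an \emph{$\eps$-grid} for $\cL$ if the following holds.
For every fleet, every choice of $C,\sigma^l,\sigma^f,\lambda$, and every schedule $t$, the same fleet has a schedule $t'$ on $\Gamma$ with $\sav(t')\ge(1-\eps)\sav(t)$.
\end{definition}

Such a schedule also satisfies $z(t')\le(1+\eps)z(t)$.
Our lower bounds for listed routes hold even if all costs equal $1$ and $\sigma^l,\sigma^f,\lambda$ are fixed in advance.

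\begin{observation}\label{obs:share}
Give each member of a size-$k$ platoon on $e$ the \emph{share} $g(k)C_e/k$.
If some members leave their platoons and the others stay together, then the saving falls by at most twice the total share of those that leave.
Indeed, for $k\ge2$ each departure loses at most $(\sigma^l+\sigma^f)C_e$, while $g(k)/k=\sigma^f-(\sigma^f-\sigma^l)/k\ge(\sigma^l+\sigma^f)/2$.
\end{observation}

\subsection{A Repeated Reweighting Method for Building a Grid}
We will round each entering time $x$ slightly downward, using a resolution proportional to $2^{\tau(x)}$ for some \emph{level} $\tau(x)\in\{0,\dots,L\}$.
The rounding preserves \eqref{eq:wait} if $\tau$ has three properties.
It must be $0$ at zero delay, and it must be locally constant at its own scale.
It must also satisfy $\tau(x)=\tau(x-a)$ for $a\in A$, so that vehicles meeting at time $x$ with different delays use the same resolution.
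To keep the grid small, each level may be used on only a few intervals of its own scale.
We obtain the three properties with probability close to $1$ by assigning to each time a probability distribution over levels.

\subsubsection{Notation.}
Let $0<\eps\le1/2$. We may assume that $1/\eps$ is an integer. Set
\begin{gather*}
\Lambda=\lceil\log_2(16/\eps)\rceil,\qquad
\eta=\frac{\eps}{268\Lambda},\qquad
\kappa=\frac{\eps}{48\Lambda(L+1)},\qquad
u_j=\frac{\kappa2^j}{n},\\
M=(3n)^{1/\eta^2},\qquad B=\ln M,\qquad R=\frac{L+\lceil\log_2n\rceil}{\eta}.
\end{gather*}
Let $X=\{0,\dots,2^L-1\}$, with translations taken modulo $2^L$.
For $z\in X$ and $0\le j\le L$, cut the cycle $X$ into blocks of $2^j$ consecutive points, one of which starts at $z$.
Let $I_j^z(x)$ be the block that contains $x$.
Blocks with $z=0$ are called \emph{aligned}.

\begin{definition}\label{def:profile}
Let $P$ be a probability distribution on $X$, and let $\varphi(p)=\min\{1,\ln(1/p)/B\}$, with $\varphi(0)=1$.
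Set $F^P_{-1}=1$ and, for $0\le j\le L$,
\[
F_j^P(x)=2^{-L}\sum_{z\in X}\varphi\bigl(P(I_j^z(x))\bigr),\qquad
\nu_x^P(j)=F_{j-1}^P(x)-F_j^P(x).
\]
The blocks are nested and $F_L^P=0$, so $\nu_x^P$ is a probability vector.
We call it the \emph{profile} of $x$.
Let $Z_j(P)$ be the union of the aligned blocks of length $2^j$ with mass greater than $1/(2M)$, together with their two cyclic neighbors.
It consists of at most $6M$ aligned blocks.
\end{definition}

The profile records the scales at which information is spent in locating $x$ under $P$, up to a budget $B$.
For a distribution $\pi$ of pairs $(x,a)\in X\times A$, let $P_\pi$ be the average of three distributions: the law of $x$, the law of $x-a$, and the point mass at $0$.

\begin{algorithm}[h]
\small
\caption{Grid construction by repeated reweighting.}\label{alg:grid}
\begin{algorithmic}[1]
\State \textbf{Input}: $A$, $n$, $U$, and $\eps$.
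\State Set $w(x,a)\gets1$ on $X\times A$, and $Z_j\gets\emptyset$ for $0\le j\le L$.
\For{$r=1,\dots,R$}
\State Let $\pi_r$ be the distribution proportional to $w$, and set $P_r\gets P_{\pi_r}$.
\State Set $Z_j\gets Z_j\cup Z_j(P_r)$ for all $j$.
\State Compute $\ell_r\colon X\times A\to[0,1]$ with $\bigl|\ell_r(x,a)-\tfrac12\|\nu_x^{P_r}-\nu_{x-a}^{P_r}\|_1\bigr|\le\eta$ for all $(x,a)$.
\State Set $w\gets w\cdot(1+\ell_r)$.
\EndFor
\State Set $\Gamma_0\gets\{\lceil s\rceil: s\in u_j\Z\cap(x-2^j,x]\text{ for some }j\text{ and some }x\in Z_j\}$.
\State \Return $\Gamma=A\cup\{s-a+a':s\in\Gamma_0,\ a,a'\in A\}$. \Comment{The last two lines use ordinary arithmetic.}
\end{algorithmic}
\end{algorithm}

\subsubsection{Discussion.}
An element of $A$ carries at most $\ln n$ units of information, which is a small part of the budget $B$.
Conditioning on $a$ therefore changes the profile of $x$ very little on average.
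Once $a$ is known, locating $x$ and locating $x-a$ are the same task.
Hence $P_\pi$ gives $x$ and $x-a$ nearly equal profiles on average over $\pi$.
Algorithm~\ref{alg:grid} raises the weight of the pairs that are served badly, until the averaged profile serves every pair.
Although $X$ is exponentially large, all functions in the algorithm are stored as step functions with polynomially many steps.

The proof of Theorem~\ref{thm:main} appears in Section~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\cL$ be any trip list, let $0<\eps\le1/2$, and allow waiting at every node.
The set $\Gamma$ returned by Algorithm~\ref{alg:grid} has the following properties.
\begin{itemize}
\item[(a)] $|\Gamma|\le n^{O(\eps^{-2}\log^2(1/\eps))}L^3$, and $\Gamma$ can be computed deterministically in time $n^{O(\eps^{-2}\log^2(1/\eps))}L^{O(1)}$.
\item[(b)] For every fleet and schedule $t$, there are a random schedule $t'$ on $\Gamma$ and a random set $\cK$ of vehicle--edge pairs such that each pair of the fleet lies in $\cK$ with probability at least $1-\eps/2$, and
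\[
(u,e),(v,e)\in\cK\ \text{ and }\ t_{u,e}=t_{v,e}\quad\Longrightarrow\quad t'_{u,e}=t'_{v,e}.
\]
\item[(c)] $\Gamma$ is an $\eps$-grid for $\cL$.
\end{itemize}
\end{theorem}

The next proposition shows that the exponent must grow as $\eps$ decreases, and that a grid with no loss can require exponentially many points.

\begin{proposition}\label{prop:chain}
For all integers $k\ge1$ and $b\ge2$, there is a trip list with $n\le6kb$ and $L=O(k\log b)$ for which, under either scheduling rule, every $\eps$-grid with $0\le\eps<1/(2k-1)$ has at least $b^k$ points.
\end{proposition}

\subsection{A Time-Indexed Formulation}
Suppose that vehicle $i$ chooses one trip from a list $\cL_i$, and let $\Gamma$ be the grid of Theorem~\ref{thm:main} for the combined list.
A binary variable $r_v$ selects trip $v$.
A binary variable $x_{v,e,s}$, defined for $s\in\Gamma\cap[a_{v,e},a_{v,e}+S_v]$, states that $v$ enters $e$ at time $s$.
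A nonnegative integer $p_{e,s,k}$ counts the platoons of size $k$, where $2\le k\le\min\{\lambda,n\}$.
\begin{equation}\label{eq:TI}\tag{TI}
\begin{aligned}
\text{minimize}\quad&\sum_v\sum_{e\in\cR_v}C_er_v-\sum_{e,s,k}g(k)C_e\,p_{e,s,k}\\
\text{subject to:}\quad&\sum_{v\in\cL_i}r_v=1&&\forall i,\\
&\sum_sx_{v,e,s}=r_v&&\forall v,\ \forall e\in\cR_v,\\
&\sum_{s'\le s}x_{v,e',s'}\le\sum_{s'\le s-T_e}x_{v,e,s'}&&\forall v,\ \forall s\in\Gamma,\ \forall e,e'\text{ consecutive on }\cR_v,\\
&\sum_kk\,p_{e,s,k}\le\sum_vx_{v,e,s}&&\forall e,\ \forall s\in\Gamma.
\end{aligned}
\end{equation}

\begin{corollary}\label{cor:alg}
Allow waiting, and fix $\eps>0$.
\begin{itemize}
\item[(a)] The formulation \eqref{eq:TI} can be written in polynomial time. Its solutions meet all original time constraints, and its optimum is at most $1+\eps$ times the continuous-time optimum over the listed routes.
\item[(b)] Suppose that the routes are fixed, the underlying undirected network has bounded treewidth, and a bounded number of routes visit each node. Then a schedule with at least $1-\eps$ times the optimal saving can be found in polynomial time.
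\end{itemize}
\end{corollary}

\begin{remark}
Theorem~\ref{thm:main}(b) does not refer to fuel.
Consider service network design with listed paths and free waiting, in which each shipment rides in a single trailer on each leg.
Loading $k$ shipments together saves $k-1$ trailers, and every subset of a feasible load is feasible.
Observation~\ref{obs:share} therefore still holds, and the same grid retains a $1-\eps$ fraction of the consolidation saving.
In that setting the guarantee concerns the saving and not the total cost.
\end{remark}

\section{Time Grids for Scheduling without Stops}\label{sec:nostop}
Without stops, two vehicles that meet must be rounded by exactly the same amount.
The grid must then contain exact signed sums of input times.
The following theorem, proven in Section~\ref{app:nostop}, shows that sums with $O(\eps^{-1}\log n)$ terms suffice and that no grid is substantially smaller in the worst case.

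\begin{theorem}\label{thm:nostop}
Consider no-stop schedules.
\begin{itemize}
\item[(a)] Let $0<\eps\le1/2$ and $h=4\lceil\log_{1+\eps/2}n\rceil+1$. For every trip list, the set
\[
\{a_1-a_2+a_3-\dots+a_h:\ a_1,\dots,a_h\in A\}
\]
is an $\eps$-grid. It has $n^{O(\eps^{-1}\log n)}$ points.
\item[(b)] For every $0<\eps\le1/8$, there are trip lists with $n$ arbitrarily large and $L=O(\eps^{-1}\log^2n)$ for which every $\eps$-grid has at least $n^{(\log_2n)/(2048\eps)}$ points.
\end{itemize}
\end{theorem}

By Theorem~\ref{thm:main}, the lists in part (b) have grids of size polynomial in $n$ once waiting is allowed.

\section{Time Grids for Unrestricted Routes}\label{sec:free}
We now let each vehicle $v$ choose any simple path from its origin $O_v$ to its destination $D_v$.
A \emph{plan} consists of routes and a schedule.
In this section $n$ is the total number of nodes, edges, and vehicles, and we assume that $C_e=T_e$.
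The following theorem is proven in Section~\ref{app:free}.

\begin{theorem}\label{thm:free}
\begin{itemize}
\item[(a)] Allow waiting, and let $0<\eps\le1/2$. There is an explicit set $\Gamma$ of at most $n^{O(\eps^{-1}\log(n/\eps))}L$ times such that every feasible subset of the vehicles has a plan on $\Gamma$ with at most $1+\eps$ times its optimal fuel cost.
\item[(b)] Forbid stops, and fix $\sigma^l,\sigma^f,\lambda$. There are instances with $n$ arbitrarily large in which every set with this property for $\eps=(\sigma^l+\sigma^f)/8$ has $2^{\Omega(n)}$ points.
\end{itemize}
\end{theorem}

\section{Concluding Remarks}
For listed routes, time can be discretized with an arbitrarily small fixed loss on every network.
The grid is polynomial if vehicles can wait, and it is quasi-polynomial in the worst case if they cannot.

These are worst-case statements about model size.
The exponent in Theorem~\ref{thm:main} is too large for direct use, we report no computations, and the resulting integer program must still be solved.
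Our lower bounds concern grids chosen before the fleet is known, so they do not apply to methods that adapt to a single fleet.
Two questions remain open.
One is the correct dependence on $\eps$ in Theorem~\ref{thm:main}.
The other is whether the grid in Theorem~\ref{thm:free}(a) can be made polynomial.

\appendix
\section{Supplement of Section~\ref{sec:main}}\label{app:main}
The proof of Theorem~\ref{thm:main} uses Lemma~\ref{lem:average}, which depends on Lemmas~\ref{lem:basic}--\ref{lem:response}.

\begin{lemma}\label{lem:basic}
For every distribution $P$, all $x,x'\in X$, and $0\le j\le L$, the following hold.
\begin{itemize}
\item[(a)] $|F_j^P(x)-F_j^P(x')|\le|x-x'|/2^j$, and hence $|\nu_x^P(j)-\nu_{x'}^P(j)|\le3|x-x'|/2^j$.
\item[(b)] If $x\notin Z_j(P)$, then $F_j^P(x)=1$ and $\nu_x^P(j)=0$.
\item[(c)] If $P'$ is the translate of $P$ by $-a$, then $\nu^{P'}_{x-a}=\nu^P_x$.
\end{itemize}
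\end{lemma}
\begin{proof}
(a) The points $x$ and $x'$ lie in different blocks of length $2^j$ for at most a fraction $|x-x'|/2^j$ of the shifts, and $0\le\varphi\le1$.

(b) If $F_j^P(x)<1$, then some block of length $2^j$ containing $x$ has mass greater than $1/M$.
It meets at most two aligned blocks, so one of them has mass greater than $1/(2M)$.
That block is the aligned block of $x$ or a neighbor of it, and so $x\in Z_j(P)$.
Finally, $F_j^P(x)=1$ forces $F_{j-1}^P(x)=1$.

(c) Replace $z$ by $z-a$ in the sum that defines $F_j$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $P$ and $Q$ be distributions on $X$ with finite relative entropy $D=\E_{x\sim Q}\ln(Q(x)/P(x))$. Then
\[
\E_{x\sim Q}\|\nu_x^P-\nu_x^Q\|_1\le10\eta+\frac{10D}{\eta B}.
\]
\end{lemma}
\begin{proof}
Let $\nu_x^{P,z}$ be the profile obtained from the single shift $z$ in place of the average over shifts.
By convexity of the norm, it suffices to prove the bound for each fixed $z$.

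For $x$ in the support of $Q$, set $H_j=-\ln P(I_j^z(x))$.
For $1\le j\le L$, let $\alpha_j=H_{j-1}-H_j\ge0$, and define $\beta_j$ from $Q$ in the same way.
With $H_{-1}=\infty$, we have
\begin{equation}\label{eq:fill}
B\nu_x^{P,z}(j)=\min\{H_{j-1},B\}-\min\{H_j,B\},\qquad H_j=\alpha_{j+1}+\dots+\alpha_L .
\end{equation}
Suppose that one increment $\alpha_j$ is increased by $\Delta$.
The entries of \eqref{eq:fill} with index above $j$ do not change, and entry $j$ increases by at most $\Delta$.
The entries with index below $j$ do not increase, because $\min\{\cdot,B\}$ is concave and nondecreasing.
Since the entries always sum to $B$, the vector moves by at most $2\Delta$ in the $\ell_1$ norm.

Call $j\ge1$ \emph{active} if $H_j<B$. This depends only on the block $I_j^z(x)$.
Replacing $\alpha_j$ by $\beta_j$ at all inactive indices leaves \eqref{eq:fill} unchanged.
Replacing the active increments afterward, one at a time, gives
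\begin{equation}\label{eq:active}
\|\nu_x^{P,z}-\nu_x^{Q,z}\|_1\le\frac2B\sum_{j\text{ active}}|\alpha_j-\beta_j|.
\end{equation}

Now condition on $I_j^z(x)=I$.
Let the two halves of $I$ have conditional probabilities $p_0\ge p_1$ under $P$ and $q_0,q_1$ under $Q$.
If $x$ lies in half $d$, then $\alpha_j-\beta_j=\ln(q_d/p_d)$.
Put $K_I=\sum_dq_d\ln(q_d/p_d)$.
The inequality $\ln s\le s-1$ gives both
\[
\sum_dq_d\,|\ln(q_d/p_d)|\le K_I+2\sum_d(p_d-q_d)^+=K_I+2|p_1-q_1|
\]
and
\[
K_I\ge2-2\sum_d\sqrt{p_dq_d}=\sum_d(\sqrt{p_d}-\sqrt{q_d})^2 .
\]
With $\rho=|\sqrt{p_1}-\sqrt{q_1}|$, we have $|p_1-q_1|\le2\rho\sqrt{q_1}+\rho^2\le\eta q_1+(1+1/\eta)K_I$.
Therefore
\begin{equation}\label{eq:step}
\E\bigl[|\alpha_j-\beta_j|\bigm| I_j^z(x)=I\bigr]\le(3+2/\eta)K_I+2\eta q_1 .
\end{equation}

We sum \eqref{eq:step} over the active indices and take expectations.
The numbers $K_I$ are nonnegative, and their expected sum over all indices is $\E\sum_j(\alpha_j-\beta_j)=D$.
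The expected sum of the numbers $q_1$ is the expected number of active indices at which $x$ lies in half $1$.
At each such index $\alpha_j\ge\ln2$, so there are at most $B/\ln2+1$ of them for every $x$.
Thus the expectation of the right side of \eqref{eq:active} is at most
\[
\frac2B\Bigl[(3+2/\eta)D+2\eta\Bigl(\frac B{\ln2}+1\Bigr)\Bigr]\le\frac{10D}{\eta B}+10\eta,
\]
where we use $\eta\le1\le B$.
\end{proof}

\begin{lemma}\label{lem:response}
For every distribution $\pi$ on $X\times A$, the distribution $P=P_\pi$ satisfies
\[
\E_{(x,a)\sim\pi}\|\nu_x^P-\nu_{x-a}^P\|_1\le40\eta\qquad\text{and}\qquad\nu_0^P(0)\ge1-\eta .
\]
\end{lemma}
\begin{proof}
Let $\pi_a$ be the probability of $a$.
When $\pi_a>0$, let $Q_a$ be the conditional law of $x$, and let $Q'_a$ be its translate by $-a$.
Both are pointwise at most $3P/\pi_a$, so their relative entropies with respect to $P$ are at most $\ln(3/\pi_a)$.
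Moreover, $\sum_a\pi_a\ln(3/\pi_a)\le\ln(3n)=\eta^2B$.
Lemma~\ref{lem:basic}(c) gives
\[
\|\nu_x^P-\nu_{x-a}^P\|_1\le\|\nu_x^P-\nu_x^{Q_a}\|_1+\|\nu_{x-a}^{Q'_a}-\nu_{x-a}^P\|_1 .
\]
Applying Lemma~\ref{lem:stable} for each $a$ and averaging over $a$ bounds the expectation of each term by $20\eta$.
Finally, $P(0)\ge1/3$, so $\nu_0^P(0)=1-\varphi(P(0))\ge1-(\ln3)/B\ge1-\eta$.
\end{proof}

\begin{lemma}\label{lem:average}
Let $\bar\nu_x=R^{-1}\sum_{r=1}^R\nu_x^{P_r}$, where $P_r$ and $Z_j$ come from Algorithm~\ref{alg:grid}. Then:
\begin{itemize}
\item[(a)] $\|\bar\nu_x-\bar\nu_{x-a}\|_1\le66\eta$ for every $x\in X$ and every $a\in A$;
\item[(b)] $|\bar\nu_x(j)-\bar\nu_{x'}(j)|\le3|x-x'|/2^j$ for all $x,x',j$;
\item[(c)] $\bar\nu_0(0)\ge1-\eta$;
\item[(d)] $\bar\nu_x(j)>0$ implies $x\in Z_j$.
\end{itemize}
\end{lemma}
\begin{proof}
Parts (b)--(d) follow by averaging Lemma~\ref{lem:basic} and the second claim of Lemma~\ref{lem:response}.
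For (a), Lemma~\ref{lem:response} gives $\E_{\pi_r}\ell_r\le21\eta$.
The final total weight is thus at most $n2^Le^{21\eta R}\le e^{22\eta R}$.
Since $1+s\ge2^s$ on $[0,1]$, the final weight of $(x,a)$ is at least $2^{\sum_r\ell_r(x,a)}$.
Hence $R^{-1}\sum_r\ell_r(x,a)\le22\eta/\ln2\le32\eta$.
The triangle inequality now gives $\|\bar\nu_x-\bar\nu_{x-a}\|_1\le2(32\eta+\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(a)} Each $Z_j$ consists of at most $6MR$ aligned blocks, and each block contributes at most $2n/\kappa+1$ points to $\Gamma_0$.
Therefore
\[
|\Gamma|\le n+6n^2MR(L+1)(2n/\kappa+1),
\]
which has the stated order.

For the running time, let $\gamma=\eta/(2(L+1))$.
We maintain each $w(\cdot,a)$ as a step function with rational values.
Then $P=P_r$ is also a step function, and the mass of any block can be computed exactly.
The parent of an aligned block of mass greater than $1/(2M)$ also has such a mass, so a top-down search finds all $Z_j(P)$.

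We next construct a step function within $\gamma$ of $F_j^P$.
Outside $Z_j(P)$ we use the exact value $1$.
We cut each aligned block of $Z_j(P)$ into $O(1/\gamma)$ intervals of diameter at most $\gamma2^j/2$.
By Lemma~\ref{lem:basic}(a), it suffices to evaluate $F_j^P$ within $\gamma/2$ at one point $x$ of each interval.

The value $F_j^P(x)$ is the average of $\psi(s)=\varphi(P(\{s,\dots,s+2^j-1\}))$ over $s=x-2^j+1,\dots,x$.
As $s$ goes around the cycle, the mass inside $\varphi$ has total variation at most $2$.
Since $\varphi$ is $M$-Lipschitz, $\psi$ has total variation at most $2M$.
Cut the range of $s$ into $O(M/\gamma)$ intervals, each of which is a single point or has at most $\gamma2^j/(8M)$ points.
Using one value of $\psi$ on each interval changes the average by at most $\gamma/4$.
With a further error of at most $\gamma/4$, we evaluate the logarithms and round the result to a multiple of $\gamma/8$.

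The resulting profiles have $\ell_1$ error at most $2(L+1)\gamma=\eta$.
Half the distance between two of them, capped at $1$, is thus a valid value of $\ell_r$.
For each $a$, the function $\ell_r(\cdot,a)$ has $O(LM/\gamma)$ steps, regardless of the number of steps of $P$.
Consequently, $w(\cdot,a)$ always has $O(RLM/\gamma)$ steps, and its values have $O(R\log(1/\gamma))$ bits.
The total time is polynomial in $M$, $n$, $L$, and $1/\eta$.

\textbf{(b)} Rounding every entering time down to an integer preserves \eqref{eq:wait} and all simultaneous entries.
We may therefore assume that $t$ is integral. All times and delays then lie in $X$.

\emph{Levels.}
Let $E_0,\dots,E_L$ be independent exponential variables of mean $1$.
Say that $x$ \emph{passes test $j$} if $E_j<\Lambda\bar\nu_x(j)$.
Let $\tau(x)$ be the largest test that $x$ passes, if there is one.
For a pair $(v,e)$, write $x=t_{v,e}$ and $y=x-a_{v,e}$.
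Put $(v,e)$ in $\cK$ if all of the following hold:
\begin{itemize}
\item[(i)] $x$ passes some test, and $x$ and $y$ pass the same tests;
\item[(ii)] $|E_j-\Lambda\bar\nu_y(j)|>3\Lambda\kappa$ for every $j$;
\item[(iii)] $\tau(0)=0$.
\end{itemize}
A given point passes no test with probability $e^{-\Lambda}$, and each $E_j$ has density at most $1$.
By Lemma~\ref{lem:average}(a) and (c), the three conditions fail with probability at most $e^{-\Lambda}+66\Lambda\eta$, $6\Lambda\kappa(L+1)$, and $e^{-\Lambda}+\Lambda\eta$, respectively.
Their sum is
\[
2e^{-\Lambda}+67\Lambda\eta+6\Lambda\kappa(L+1)\le\frac\eps8+\frac\eps4+\frac\eps8=\frac\eps2 .
\]
For a pair in $\cK$ we have $\tau(x)=\tau(y)$, and also
\begin{equation}\label{eq:pad}
\tau(\tilde y)=\tau(y)\quad\text{for all }\tilde y\in X\text{ with }|\tilde y-y|\le\kappa2^{\tau(y)}.
\end{equation}
Indeed, by (ii) and Lemma~\ref{lem:average}(b), the points $y$ and $\tilde y$ agree on every test $j\ge\tau(y)$.

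\emph{Rounding.}
The schedule has at most $n$ distinct entering times.
Let $\rho(x)\in\{1,\dots,n\}$ be the rank of $x$ among them, in increasing order.
If $\tau(x)=j$, let $\delta(x)$ be the unique number with
\[
(n-\rho(x))u_j\le\delta(x)<(n-\rho(x)+1)u_j,\qquad x-\delta(x)\in u_j\Z .
\]
Then $0\le\delta(x)<\kappa2^j$.
Among times of the same level, a later time has a smaller value of $\delta$.
For $(v,e)\in\cK$, set $t'_{v,e}=\lceil x-\delta(x)\rceil$.
This value depends only on $x$, so simultaneous entries in $\cK$ remain simultaneous.
It lies in $\Gamma_0$, because $x\in Z_j$ by Lemma~\ref{lem:average}(d).

\emph{Feasibility on $\cK$.}
The new delay is $\lceil y-\delta(x)\rceil\le y\le S_v$.
If $\tau(y)=0$, then $\delta(x)<1$ and the delay is unchanged.
If $\tau(y)>0$, then (iii) and \eqref{eq:pad} give $y>\kappa2^{\tau(y)}>\delta(x)$.
In both cases the new delay is nonnegative.

Next, take two pairs of the same vehicle in $\cK$, with times $x_1<x_2$ and delays $y_1\le y_2$.
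Let $j=\tau(x_2)=\tau(y_2)$.
If $y_2-y_1>\kappa2^j$, then $y_2-\delta(x_2)>y_1\ge y_1-\delta(x_1)$.
Otherwise \eqref{eq:pad} gives $\tau(x_1)=\tau(y_1)=j$, and so $\delta(x_2)<\delta(x_1)$.
In both cases $y_1-\delta(x_1)\le y_2-\delta(x_2)$, and taking ceilings preserves this order.

\emph{The remaining pairs.}
Give each $(v,e')\notin\cK$ the new delay of the last earlier edge $e$ with $(v,e)\in\cK$, or delay $0$ if there is no such edge.
Now \eqref{eq:wait} holds on the whole route.
The time $t'_{v,e'}$ equals $t'_{v,e}-a_{v,e}+a_{v,e'}$ or $a_{v,e'}$, so it lies in $\Gamma$.

\textbf{(c)} Take a best grouping for $t$, and keep together the members of each platoon whose pairs lie in $\cK$.
The other members have expected total share at most $(\eps/2)\sav(t)$.
Observation~\ref{obs:share} gives $\E\sav(t')\ge(1-\eps)\sav(t)$, so some outcome attains this bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
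Take node-disjoint edges $e_1,\dots,e_{2k-1}$ of travel time $1$.
For $1\le i\le2k$ and $0\le\xi<b$, trip $(i,\xi)$ uses $e_{i-1}$, then a private edge, and then $e_i$, where $e_0$ and $e_{2k}$ are omitted.
The private edge has travel time $1+\xi b^{i-1}$ if $i\le k$, and $1+(b-1-\xi)b^{i-k-1}$ if $i>k$.
All costs are $1$, and all windows are $[0,U]$ with $U=b^k+4k-2$.

For digits $\xi_1,\dots,\xi_k$, take the fleet of trips $(i,\xi_i)$ and $(k+i,\xi_i)$, $1\le i\le k$.
Their routes form one path of total travel time exactly $U$.
Entering each edge at its distance along this path is a no-stop schedule that forms all $2k-1$ possible platoons.
Since $\eps<1/(2k-1)$, some schedule on the grid must form all of them too.
Such a schedule has no time to spare, so it enters $e_k$ at time $2k-1+\sum_i\xi_ib^{i-1}$.
These $b^k$ times are distinct.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
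(a) The solutions of \eqref{eq:TI} correspond to a choice of trips, a schedule on $\Gamma$, and a grouping into platoons.
Apply Theorem~\ref{thm:main} to the fleet chosen by a continuous-time optimum, and use $\sav(t)\le z(t)$.

(b) Suppose that at most $\Delta$ routes visit each node.
Label each node by the times in $\Gamma$ at which its vehicles leave it. There are at most $|\Gamma|^\Delta$ labels.
The saving on an edge depends only on the label of its tail.
Each inequality in \eqref{eq:wait} involves one node or two adjacent nodes.
Dynamic programming on a tree decomposition therefore finds the best schedule on $\Gamma$ in polynomial time.
\end{proof}

\section{Supplement of Section~\ref{sec:nostop}}\label{app:nostop}
\begin{proof}[Proof of Theorem~\ref{thm:nostop}]
\textbf{(a)} Fix a no-stop schedule $t$ with delays $y_v$ and a best grouping.
Let $\mu(v)$ be the total share of vehicle $v$.
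Call two vehicles adjacent if they belong to a common platoon.

Repeat the following step until no vehicles remain.
Choose a remaining vehicle $c$ of largest weight $\mu(c)$, and let $V_i$ be the ball of radius $i$ around $c$ in the remaining graph.
Take the least $i$ with $\mu(V_{i+1})\le(1+\eps/2)\mu(V_i)$.
Make $V_i$ a cluster, discard $V_{i+1}\setminus V_i$, and remove both sets from the graph.
If $\mu(c)=0$, then $i=0$.
Otherwise $(1+\eps/2)^i\mu(c)\le\mu(V_i)\le n\mu(c)$.
Thus $i\le r:=\lceil\log_{1+\eps/2}n\rceil$ in both cases.

Give the discarded vehicles delay $0$.
In each cluster, subtract the least delay from all delays.
The new delays $y'_v$ are feasible.
Different clusters are nonadjacent, so the members of a platoon that were not discarded still travel together.
The discarded weight is at most $(\eps/2)\sav(t)$, and Observation~\ref{obs:share} bounds the loss by $\eps\sav(t)$.

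Every vehicle in a cluster is joined to a vehicle of delay $0$ by at most $2r$ steps inside the cluster.
For a step from $u$ to $v$ through a platoon on $e$, we have $y'_v-y'_u=a_{u,e}-a_{v,e}$.
Each entering time is therefore an alternating sum of an odd number, at most $4r+1$, of elements of $A$.
Adding canceling pairs gives exactly $h$ terms.

\textbf{(b)} Let $m=\lfloor1/(8\eps)\rfloor\ge1/(16\eps)$.
Choose any $d\ge16$ with $2^d\ge8m$, and put $b=2^d$.
Orient the edges of the cube $\{0,1\}^d$ from $0$ to $1$ in each coordinate, and subdivide each edge into $m$ \emph{links}.
The $k$th link on an edge in direction $i$ has \emph{type} $(i,k)$.
Put $b_{ik}=b^{(i-1)m+k-1}$.

\emph{The trips.}
For each link $f$ from $u$ to $v$, create two road edges $e_{u,f}$ and $e_{v,f}$ of travel time $1$.
These \emph{meeting edges} are node-disjoint.
Each vertex $u$ of the subdivided cube has a \emph{vertex trip}, which traverses the edges $e_{u,f}$ in some order, joined by private edges of travel time $1$.
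It enters $e_{u,f}$ at a time $o_{u,f}\in[0,2d-2]$ after its departure.

For each link $f$ from $u$ to $v$ of type $(i,k)$ and each $\xi\in\{0,\dots,b-1\}$, create a \emph{link trip} $(f,\xi)$.
It traverses $e_{u,f}$, then a private edge of travel time $2d-1+o_{v,f}-o_{u,f}+\xi b_{ik}\ge1$, and then $e_{v,f}$.
Let $s_u$ be the departure time of the vertex trip of $u$.
If $(f,\xi)$ platoons with both vertex trips, then
\begin{equation}\label{eq:link}
s_v-s_u=2d+\xi b_{ik}.
\end{equation}
Conversely, if \eqref{eq:link} holds, then departing at time $s_u+o_{u,f}$ forms both platoons.
All costs are $1$, and all windows are $[0,2b^{dm}]$.
There are $md2^{d-1}$ links, so $2^d\le n\le(3b+4)md2^{d-1}\le2^{4d}$ and $L=O(d^2m)$.

\emph{The fleets.}
Given an array $(\xi_{ik})$ of digits, take all vertex trips and, for each link $f$ of type $(i,k)$, the trip $(f,\xi_{ik})$.
Each meeting edge is used by exactly two vehicles, and each other edge by at most one.
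All directed paths from the corner $0$ to a given vertex $u$ use the same set of types.
Summing the right sides of \eqref{eq:link} along such a path thus defines times $0\le s_u\le2d^2m+b^{dm}$ that satisfy every equation.
These times fit the windows, so all $md2^d$ possible platoons can be formed.

\emph{Counting.}
Let $\Gamma$ be an $\eps$-grid.
For each array, fix a schedule on $\Gamma$ that misses at most $\eps md2^d\le d2^d/8$ platoons.
Call a cube edge \emph{intact} if no platoon is missed on its links.
At least $(3d/8)2^d$ cube edges are intact.
Repeatedly deleting cube vertices with fewer than $3d/8$ remaining intact edges cannot delete all of them.
It leaves an intact subgraph of minimum degree at least $q=\lceil3d/8\rceil$.
In this subgraph we can walk $q$ steps in distinct directions, say from $u$ to $v$.

Let $I$ be the set of coordinates in which $u$ and $v$ differ, so that $|I|=q$. By \eqref{eq:link},
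\[
s_v-s_u=\sum_{i\in I}(v_i-u_i)\sum_{k=1}^m(2d+\xi_{ik}b_{ik}).
\]
Given $u$ and $v$, this number determines all $\xi_{ik}$ with $i\in I$.
The reason is that a sum of distinct powers of $b$, with integer coefficients of absolute value less than $b$, vanishes only if all coefficients vanish.
The array is therefore determined by $u$, $v$, the times $s_u,s_v\in\Gamma$, and the digits with $i\notin I$. Hence
\[
b^{dm}\le4^d\,|\Gamma|^2\,b^{(d-q)m}.
\]
It follows that $\log_2|\Gamma|\ge3d^2m/16-d\ge d^2m/8\ge(\log_2n)^2/(2048\eps)$.
\end{proof}

\section{Supplement of Section~\ref{sec:free}}\label{app:free}
\begin{proof}[Proof of Theorem~\ref{thm:free}]
\textbf{(a)} Let $\dist$ denote shortest travel time.
Let $W$ consist of $0$, all $T_e$, all $T_v^O$, and all finite distances.
Put $h=\lceil(2/\eps)\ln(2n^4/\eps)\rceil$ and $\omega_j=2^j/(4n^2)$, and define
\[
\Gamma=\bigl\{w_1+\dots+w_{2h+2}+\lceil k\omega_j\rceil:\ w_i\in W,\ k\in\Z,\ |k|\le4hn^2,\ 0\le j\le L\bigr\}.
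\]
This set has the stated size.

\emph{The constraint graph.}
Fix an optimal plan, with integral times and a best grouping.
Number its platoons of size at least two as $1,\dots,m$ in order of their entering times $x_q$, so that $m\le n^2$.
Let $e_q$ be the edge of platoon $q$.
Add a root $0$ with $x_0=0$.
Create an arc $(0,q)$ for every $q$, and an arc $(p,q)$ whenever platoons $p<q$ share a vehicle.
Give these arcs the lengths
\[
w_{0q}=\max_{v\in q}\bigl(T_v^O+\dist(O_v,\operatorname{tail}e_q)\bigr),\qquad
w_{pq}=T_{e_p}+\dist(\operatorname{head}e_p,\operatorname{tail}e_q).
\]
The slack $c_{pq}=x_q-x_p-w_{pq}$ is an integer in $[0,U]$.
Let $l_{pq}$ be the least $j\ge0$ with $c_{pq}<2^j$, and let $J$ be the set of all values $l_{pq}$. Then $|J|\le n^4$.
Let $N_j(q)\le\infty$ be the least number of arcs on a path from $0$ to $q$ whose slacks are all less than $2^j$.

\emph{Choosing platoons.}
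For $j\in J$, draw independent geometric variables $G_j$ with $\Pr[G_j\ge i]=(1-\eps/2)^i$ for $i=0,1,\dots$.
Say that $q$ \emph{fails} $j$ if $N_j(q)+G_j>h$.
If some $G_j\ge h$, discard all platoons. This has probability at most $\eps/2$.
Also discard $q$ if $N_j(q)+G_j=h+1$ at the largest $j$ that it fails.
Conditional on the value of that largest $j$, this has probability at most $\eps/2$, by independence and memorylessness.
We can therefore fix an outcome in which the kept platoons carry at least $1-\eps$ of the saving.

For a kept platoon $q$, let $j(q)$ be the least $j\in J$ such that $q$ fails no element of $J$ that is at least $j$.
This is well defined, and $j(q)\le l_{0q}$, because $N_j(q)=1$ for $j\ge l_{0q}$ and all $G_j<h$.
For an arc between kept platoons, we have
\begin{equation}\label{eq:levels}
j(q)\le\max\{j(p),l_{pq}\}.
\end{equation}
Otherwise the largest $j$ that $q$ fails would be at least this maximum.
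Then $N_j(q)+G_j\le N_j(p)+1+G_j\le h+1$, and $q$ would have been discarded.

\emph{Rounding.}
Let $q$ be kept, and write $j=j(q)$.
Since $N_j(q)\le h$, some sum $\hat x_q$ of at most $h$ arc lengths satisfies $0\le x_q-\hat x_q<h2^j$.
Choose $\delta_q$ with
\[
(2n^2-q)\omega_j\le\delta_q<(2n^2-q+1)\omega_j,\qquad x_q-\delta_q-\hat x_q\in\omega_j\Z .
\]
Then $2^{j-2}\le\delta_q<2^{j-1}$.
Set $x'_q=x_q-\lfloor\delta_q\rfloor$, which equals $\hat x_q+\lceil k\omega_j\rceil$ for some $|k|\le4hn^2$.
Set $x'_0=\delta_0=0$.

Every arc among the root and the kept platoons satisfies $x'_q\ge x'_p+w_{pq}$.
Indeed, if $j(q)\le l_{pq}$, then $\lfloor\delta_q\rfloor\le\lfloor2^{l_{pq}-1}\rfloor\le c_{pq}$.
Otherwise $p\ne0$, and \eqref{eq:levels} gives $j(q)\le j(p)$. Since $p<q$, this implies $\delta_q\le\delta_p$.

\emph{The new plan.}
Each vehicle leaves at $T_v^O$ and visits the edges of its kept platoons in order, waiting to enter $e_q$ at time $x'_q$.
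It follows shortest paths before, between, and after these edges.
The arc inequalities make this possible, and $x'_q\le x_q$ ensures that the deadline is met.
Each arc length is a sum of two elements of $W$, so all entering times lie in $\Gamma$.
No route becomes longer, and all kept platoons form.
The fuel cost thus rises by at most $\eps$ times the original saving, which is at most $\eps$ times the optimal fuel cost.

If a new route contains a cycle, replace the cycle by waiting.
Each deleted traversal of an edge $e$ saves $C_e$ and loses at most $(\sigma^l+\sigma^f)C_e\le C_e$, so the fuel cost does not rise.

\textbf{(b)} Let $\theta=\sigma^l+\sigma^f$ and $K=4^k$.
Take junctions $0,\dots,k$.
Join junction $i-1$ to junction $i$ by two branches, indexed by $\xi\in\{0,1\}$.
Branch $\xi$ is a directed edge of length $1$ followed by a directed edge of length $K+\xi2^{i-1}$.
Append a final edge of length $1$ after junction $k$.
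One long-haul vehicle travels from junction $0$ to the end of the final edge.
For every branch there is a local vehicle whose only route is the second edge of that branch.
All windows are $[0,3kK]$, and $n=\Theta(k)$.

For $\xi\in\{0,1\}^k$, take the long-haul vehicle and the local vehicles on the branches $\xi_i$.
Following these branches gives fuel cost at most $(2-\theta)kK+2^{k+1}+k+1$.
If the long-haul vehicle follows branches $\xi'$ that differ from $\xi$ in at least $k/4$ places, then the cost is at least $(2-\theta+\theta/4)kK$.
For large $k$, this exceeds $1+\theta/8$ times the optimum.

Every $\xi$ is therefore within Hamming distance $k/4$ of a vector $\xi'$ that can be driven on $\Gamma$ without stops.
The entering times of the first and last edges determine $\xi'$, so there are at most $|\Gamma|^2$ such vectors.
By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most $e^{-k/8}2^k$ vectors.
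Hence $|\Gamma|\ge e^{k/16}=2^{\Omega(n)}$.
\end{proof}

\end{document}
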